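# The Memory Cost of Fast Insertion: A Tight Exponent for Hash-Addressed, Order-Independent Per-item Tail Quantile Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SketchPolymer (Guo et al., KDD 2023) estimates per-item tail quantiles with a constant number of memory accesses per insertion. Its error analysis, however, needs memory proportional to the number of value buckets in the tail. We determine how far this dependence can be reduced.

We study sketches that, like SketchPolymer, access $d$ hash-addressed cells per insertion and ignore arrival order once their frequency filter has opened. Values fall into $L$ buckets. The $w$-quantile ($w\ge1/2$) of any item holding at least a $\theta\le1/2$ fraction of the stream is wanted within rank error $\varepsilon$. Put
$$K=\min\{(1-w)/\varepsilon,\ L^{1/(2d)}\}.$$
We prove that $K^{1-o(1)}/(\theta\varepsilon)$ cells are necessary on insertion-only streams of polynomial length, when $d$ and the cell width are $K^{o(1)}$ and the failure probability is $o(1)$. A linear sketch with polylogarithmic cell width and fully random hash functions attains $K/(\theta\varepsilon)$ up to polylogarithmic factors.

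The proof also applies to ordinary rank queries over a universe of size $U$, with constant failure probability and error between $U^{-1/2}$ and $\log^{-C}U$. There, a linear sketch with word-sized counters and near-optimal space needs $\Omega(\log U/\log\log U)$ accesses per update.

## 1 INTRODUCTION

### 1.1 Background and Motivation

SketchPolymer [1] replaces a value $t$ by its bucket $T=\lfloor\log_a t\rfloor$ and hashes the item and the bucket to a few counters. Every address is known before any memory is read, which suits switches and FPGAs.

Theorem 3 of [1] bounds the probability of rank error $\varepsilon$ by an inverse power of $\varepsilon$. The hidden constant contains the number of buckets between the requested quantile and the item's maximum. This number can be as large as the total number $L$ of buckets. For an item holding a $\theta$ fraction of the stream, the bound then needs about $L/(\theta\varepsilon)$ counters.

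A dyadic tree over the buckets reduces the factor $L$ to $\operatorname{polylog}L$, at the price of $\log L$ accesses per insertion [6, 7, 8]. This paper asks whether a sketch of SketchPolymer's kind can have both constant access cost and nearly $1/(\theta\varepsilon)$ memory.

### 1.2 Our Proposed Solution

We show that it cannot. The difficulty is that a hard stream must be chosen without seeing the hash functions, while the sketch may update and decode its cells in any nonlinear way. Three techniques overcome this.

**Key Technique I: Local Linearization.** We assign a real vector to each (item, bucket) pair. Pairs confined to a few cells receive vectors of low rank, and linear dependencies are changes that the sketch can hardly detect.

**Key Technique II: Leave-One-Out Decoding.** Accuracy on a random stream yields a linear map that recovers the value interval of most pairs, including pairs outside the sample that carries the stream's weight. We may then examine pairs selected with knowledge of the hash functions.

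**Key Technique III: Planted Cell Sampling.** We find a small set of cells that contains pairs from many different intervals. Technique II gives their vectors high rank, which contradicts Technique I.

### 1.3 Key Contributions

- **A lower bound.** For hash-addressed, order-independent sketches with failure probability $\delta\le1/10$, memory must exceed $1/(\theta\varepsilon)$ by a factor of essentially $\min\{(1-w)/\varepsilon,L^{(1-5\delta)/(2d)}\}$. This holds when $d$ and the cell width are subpolynomial in that factor (Theorem 2).
- **A matching sketch.** With polylogarithmic cell width and fully random hashing, the exponent is attained as $\delta\to0$ (Theorem 1 and Corollary 3).
- **An update-time bound.** In the range of errors stated above, the $O(\log U)$ update time of the dyadic CountSketch is optimal up to $O(\log\log U)$ among linear sketches of comparable size (Theorem 5). Order independence can be dropped for sketches that handle unrestricted deletions (Theorem 4).

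## 2 PROBLEM STATEMENT AND RELATED WORK

### 2.1 Problem Statement

Logarithms are binary unless a base is shown.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $x=(e,T)$ | A pair: item $e\in[E]$ and bucket $T\in\{0,\dots,L-1\}$ |
| $N$, $N_{\max}$ | Total count of the stream, and its upper limit |
| $f_e$ | Frequency of $e$ |
| $R(e,T)$ | Number of occurrences of $e$ with bucket at least $T$ |
| $q=1-w$ | Tail fraction |
| $M,b,d$ | Number of cells, bits per cell, accesses per insertion |
| $\mathcal T$ | Filter threshold |

Throughout, $0<\varepsilon\le q\le1/2$, $0<\theta\le1/2$ and $E\ge1/(\theta\varepsilon)$. The sketch may know all parameters, including $w$, in advance.

**Definition 1 (Accuracy).** An answer $\hat T$ for item $e$ is *correct* if
$$R(e,\hat T)\ge(q-\varepsilon)f_e\quad\text{and}\quad R(e,\hat T+1)\le(q+\varepsilon)f_e.$$
A sketch is *$\delta$-accurate* if it answers correctly with probability at least $1-\delta$, for each fixed stream with $N\le N_{\max}$ and each fixed item with $f_e\ge\theta N$.

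**Definition 2 ($d$-access sketch).** The sketch has $M$ cells of $b$ bits and a random seed, whose storage is free. The seed assigns a set $A(x)$ of $d$ cells to each pair $x$. Inserting $x$ replaces the contents of these cells by an arbitrary function of their joint contents, $x$ and the seed. Queries are unrestricted.

**Definition 3 (Order independence).** The sketch is *order-independent with threshold $\mathcal T\ge0$* if the following holds for every seed and every set of items. After a warm-up that inserts $(e,0)$ exactly $\mathcal T$ times for each of these items, the memory reached by any further stream on them does not depend on its order.

Linear sketches with at most $d$ nonzeros per column satisfy Definitions 2 and 3 with $\mathcal T=0$. SketchPolymer satisfies them with its own threshold. After the warm-up its Filter Stage passes these items and stops changing. Its other operations are addition, saturating addition, maximum and OR, none of which depends on order.

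### 2.2 Related Work

#### 2.2.1 Quantile Estimation

Logarithmic buckets are used in DDSketch [4]. Other per-item designs include SQUAD [2], with space $\tilde O(\theta^{-1}\varepsilon^{-3/2})$, and MagnifierSketch [3]. Ordering pairs lexicographically turns a rank sketch such as KLL [5] into a per-item sketch of size $\tilde O(1/(\theta\varepsilon))$. The extra factor that we prove necessary is therefore caused by the restrictions on insertion.

The best linear rank sketch we know of is the dyadic CountSketch [6, 7]. Bulánek et al. [8] show that it achieves error $\alpha N$ with $O(\alpha^{-1}\log^{3/2}U)$ words and $O(\log U)$ update time. They also prove a space lower bound of roughly $\alpha^{-1}\log U$ words under deletions. That bound does not depend on update time.

#### 2.2.2 Update Time

The closest lower bounds are those of Larsen, Nelson and Nguyễn [9], whose non-adaptive model is our Definition 2. They treat point queries, heavy hitters, norms and entropy. Their randomized bounds are constant at constant failure probability, and at most $O(\sqrt{\log U})$ at polynomially small failure probability. Ramamoorthy and Rao [10] study exact non-adaptive median and predecessor structures and charge for query time. We allow approximation and unlimited query time. We know of no earlier trade-off of this kind for randomized quantile sketches.

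#### 2.2.3 Proof Techniques

The passage from automata to lattices is due to Ganguly [11] and Li, Nguyễn and Woodruff [12]. We add control of the rank inside every set of cells. Cell sampling appears in [13, 9], and sharing its cost among many independent subproblems follows Pătraşcu and Thorup [14]. The planting step is borrowed from proofs of the spread lemma [15, 16]. The leave-one-out identity and the trace bound on rank are standard linear algebra.

Our upper bound combines Count-Min [6], random signs [17], geometric subsampling [18] and threshold sampling for subset sums [19].

## 3 A MATCHING ALGORITHM

### 3.1 Baseline Solution

Arrange the buckets as leaves of a tree of depth $d$ and arity $B=\lceil L^{1/d}\rceil$. Then $R(e,T)$ is a sum of counts of keys $(e,\text{node})$, with at most $B$ nodes at each depth $1,\dots,d$. If these counts are stored in a CountSketch, errors largely cancel and grow like $\sqrt B$. This is the mechanism of [7, 8].

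The analysis in [8] uses five scattered accesses per depth. To match our lower bound we need one access per depth, and the error must also be small whenever $R(e,T)$ is small.

### 3.2 A One-Access Table

Let $\Lambda=C\lceil\log(ELN_{\max}/\delta)\rceil$ for a large constant $C$, and let $I=\lceil\log N_{\max}\rceil$. All hash functions are fully random and independent.

**Data Structure:** The table has $m$ cells. Each key $x$ receives a cell, a sign $s(x)$, and one of $24\Lambda$ columns in each of $\Lambda$ rows. It also receives a level $\ell(x)\in\{0,\dots,I\}$ with $\mathbb P(\ell(x)\ge i)=2^{-i}$.

For every level, row and column, a cell holds an unsigned and a signed counter. Each cell holds $\Lambda$ copies of this array. The copies share the assignment of keys to cells and are otherwise independent.

**Insertion:** Access the cell of $x$. In each copy, each row and each level $i\le\ell(x)$, add $1$ and $s(x)$ to the two counters in the column of $x$.

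**Query:** Read $N$ from the level-zero counters and put $\tau=N/m$. In one copy, process a key $x$ as follows.

1. Find the first level $i\le\ell(x)$ at which the smallest unsigned counter of $x$ is at least $\tau2^{-i}$.
2. If there is no such level, estimate $0$.
3. Otherwise, estimate $2^is(x)$ times the signed counter in the first row attaining that minimum.

For a set of keys, add these estimates and take the median over the copies.

### 3.3 Our Final Version

Keep one table for each depth. To insert $(e,T)$, insert the key formed by $e$ and each of the $d$ non-root nodes on the path to $T$. To query $e$, add the $d$ table estimates to obtain $\hat R(e,T)$ for every $T$. Return the largest $T$ with $\hat R(e,T)\ge q\hat R(e,0)$.

## 4 MATHEMATICAL ANALYSIS

This section states the results. Appendix A contains the proofs.

### 4.1 Memory Bounds

**Theorem 1.** *Let $1\le d\le\lceil\log L\rceil$. For a suitable $m$, the sketch of Section 3 is a $\delta$-accurate linear $d$-access sketch with $b=O(\Lambda^5)$ and*
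$$M=O\!\left(\frac{d^3\Lambda^2}{\theta\varepsilon}\min\left\{\frac q\varepsilon,\ L^{1/(2d)}\right\}\right).$$

*Proof.* See Appendix A.1. □

The lower bound uses streams of length at most
$$N_0=\frac3{\theta\varepsilon}\left(\mathcal T+\frac{2L^3}{(\theta\varepsilon)^2}\right).$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\delta\le1/10$ and $N_{\max}\ge N_0$, and let $K$ be any number with*
$$(2bd)^{C_0}\le K\le\min\left\{\frac q\varepsilon,\ L^{(1-5\delta)/(2d)}\right\}.$$
*Every $\delta$-accurate $d$-access sketch that is order-independent with threshold $\mathcal T$ has*
$$M\ge\frac K{\theta\varepsilon}\cdot2^{-C_0\sqrt{\log K\cdot\log(bd\log K)}}.$$

*Proof.* See Appendix A.2. □

**Corollary 3.** *Let $K=\min\{q/\varepsilon,L^{1/(2d)}\}\to\infty$. Suppose $\delta=o(1)$, $N_{\max}\ge N_0$ and $\log(ELN_{\max}/\delta)=K^{o(1)}$. Among $\delta$-accurate order-independent $d$-access sketches with cells of $K^{o(1)}$ bits, the optimal memory is $K^{1\pm o(1)}/(\theta\varepsilon)$ bits.*

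*Proof.* Here $d\le\log L=K^{o(1)}$. Apply Theorem 1, and apply Theorem 2 with $K^{1-5\delta}$. □

For example, fix $\theta$, $w$, $d$ and $c>0$. Take $L=\varepsilon^{-c}$ and $\delta=1/\log(1/\varepsilon)$, and let $E$ and $N_{\max}$ be sufficiently large polynomials in $1/\varepsilon$. The optimal memory is then
$$\varepsilon^{-1-\min\{1,\ c/(2d)\}\pm o(1)}.$$
Once $c\ge2d$, no sketch in this class improves on the exponent of plain random sampling.

### 4.2 Time Complexity

A *turnstile* $d$-access sketch also supports deleting $x$, again by accessing only $A(x)$. We require its guarantee on every stream whose final counts are nonnegative with total at most $N_{\max}$. The number of updates and the intermediate counts are unrestricted, as in [12].

**Theorem 4.** *Theorem 2, with $\mathcal T=0$, holds for turnstile $d$-access sketches without assuming order independence.*

*Proof.* See Appendix A.3. □

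**Theorem 5.** *There is an absolute constant $C_1$ with the following property. Suppose a $d$-access sketch over $[U]$ answers each rank query within $\alpha N$ with probability at least $2/3$, for all $N\le C_1U^3$. Suppose it is either order-independent with threshold $0$ or turnstile. If $U^{-1/2}\le\alpha\le(b\log U)^{-C_1}$ and $M\le\alpha^{-3/2}$, then*
$$d=\Omega\!\left(\frac{\log U}{\log(\alpha M+b\log U)}\right).$$
*In particular, $d=\Omega(\log U/\log\log U)$ when $b$ and $\alpha M$ are polylogarithmic in $U$.*

*Proof.* See Appendix A.4. □

## 5 CONCLUSION

For hash-addressed, order-independent sketches, the factor $L$ in the analysis of SketchPolymer can be lowered to $\min\{(1-w)/\varepsilon,L^{1/(2d)}\}$. Under the conditions of Corollary 3, it can be lowered no further, up to subpolynomial factors.

These results are asymptotic and give no numerical bound at the experimental settings of [1]. The upper bound counts accesses to wide cells rather than word operations. The lower bound does not cover addresses that depend on memory contents or on fresh coins at each insertion.

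## A PROOFS IN SECTION 4

### A.1 Proof of Theorem 1

Put $\eta=20d\Lambda$, $K_1=\min\{\sqrt{B+1},q/\varepsilon\}$ and $m=\lceil128\eta^2K_1/(\theta\varepsilon)\rceil$. Then $M=dm$ and $b$ are as claimed.

We use the following Chernoff bound: a sum of independent $[0,1]$ variables with mean $\mu$ exceeds any $z\ge6\mu$ with probability at most $2^{-z}$.

**One table.** Let $g_x$ be the count of key $x$. Except with probability $m2^{-\Lambda}$, every cell satisfies $\sum_{x\text{ in the cell}}\min(g_x/\tau,1)\le\Lambda$. Fix such an assignment of keys to cells and consider one copy.

Write $\tau_i=\tau2^{-i}$. For each row, take the total count of the *other* keys of level at least $i$ in the cell and column of $x$. Let $\nu_i(x)$ be the minimum of these totals over the rows.

In any cell, the sum of $\min(g_x/\tau_i,1)$ over keys of level at least $i$ has mean at most $\Lambda$. It is therefore at most $6\Lambda$, except with probability $2^{-6\Lambda}$. Given this, Markov's inequality shows that in each row the other keys in the column of $x$ contribute less than $1/2$ to this sum, with probability at least $1/2$. When they do, none of their terms is truncated.

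Let $\mathcal G$ be the event that all these sums are at most $6\Lambda$ and that $\nu_i(x)<\tau_i/2$ for all $x$ and $i$. It fails with probability at most $(I+1)(m+EL)2^{-\Lambda}$.

Let $i(x)$ be the first $i\le I$ with $g_x+\nu_i(x)\ge\tau_i$. It exists if $g_x\ge1$, and it does not depend on $\ell(x)$. Put $\omega_x=2^{i(x)}$ if $i(x)$ exists and $\ell(x)\ge i(x)$, and put $\omega_x=0$ otherwise. Then:

- $\mathbb E\omega_x=1$ if $g_x\ge1$, and $\omega_x=1$ if $g_x\ge\tau$.
- $\omega_x\min(g_x,\tau)\le2\tau$, by the minimality of $i(x)$.
- The estimate of $g_x$ is $\omega_x(g_x+\zeta_x)$, where the noise $\zeta_x$ has mean zero over the signs and $|\zeta_x|\le\nu_{i(x)}(x)$.

Hence the estimate for a set $S$ of keys is unbiased. Up to an additive constant, it is the sum over cells $c$ of the independent variables
$$X_c=\sum_{x\in S\cap c,\ g_x<\tau}\omega_xg_x+\sum_{x\in S\cap c}\omega_x\zeta_x.$$

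Let $Y_c=\sum_{x\in S\cap c}\omega_x\min(g_x,\tau)$. On $\mathcal G$, a key with $\omega_x\ne0$ has $g_x>\tau_{i(x)}/2>|\zeta_x|$. Each cell therefore contains at most $12\Lambda(I+1)\le12\Lambda^2$ such keys. So on $\mathcal G$ we have $|X_c|\le2Y_c$ and $Y_c\le24\Lambda^2\tau$. In all cases $|X_c|\le2ELN_{\max}^2$.

Put $\mu_S=\sum_{x\in S}\min(g_x,\tau)=\sum_c\mathbb EY_c$. The variance of the estimate is at most
$$96\Lambda^2\tau\mu_S+4m(EL)^2N_{\max}^4\,\mathbb P(\neg\mathcal G)\le96\Lambda^2\tau(\mu_S+\tau).$$
The last step uses $\tau\ge1/m$ and a large enough $C$. By the inequalities of Chebyshev and Hoeffding, the median errs by at most $20\Lambda\sqrt{\tau(\mu_S+\tau)}$, except with probability $e^{-\Lambda/8}$.

**The quantile.** For the set used at one depth, $\mu_S\le\min\{B\tau,R(e,T)\}$. By a union bound, with probability at least $1-\delta$ every $R=R(e,T)$ satisfies
$$|\hat R-R|\le\eta\sqrt{\tau\min\{(B+1)\tau,\ R+\tau\}}\le\frac\varepsilon{8q}\max\{R,qf_e\}.$$
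For the second inequality, use $\tau\le\varepsilon f_e/(128\eta^2K_1)$. If $K_1=\sqrt{B+1}$, take the first term of the minimum. Otherwise take the second, which is at most $2\max\{R,qf_e\}$.

In particular, $q\hat R(e,0)$ is within $\varepsilon f_e/8$ of $qf_e$. Every $T$ with $R(e,T)<(q-\varepsilon)f_e$ thus fails the query's test, and every $T$ with $R(e,T)>(q+\varepsilon)f_e$ passes it. The value $T=0$ also passes. So the largest passing $T$ is correct. □

### A.2 Proof of Theorem 2

#### Step 0: Parameters

Let $\kappa=\log K$, $\lambda=\log(bd\log K)$ and $s=\lceil\sqrt{\kappa\lambda}\rceil$. Taking $C_0$ large makes $s/\kappa$ smaller than any prescribed constant. The constants in $O(\cdot)$ below do not depend on $C_0$. Set
$$W=2^s,\qquad h=\left\lfloor\frac{2d\kappa}{(1-5\delta)s}\right\rfloor-1,\qquad\gamma=\frac1{12h},\qquad r=2000\,bdh^2,$$
$$P=\left\lceil\frac1{\gamma\theta\varepsilon K}\right\rceil,\qquad n=\left\lfloor\frac\gamma{64(2000\,\theta\varepsilon)^2PW}\right\rfloor,\qquad D=2000\,\theta\varepsilon n.$$

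We have $1\le h\le4d\kappa/s$ and $\lambda\le s$. Each of $b$, $r$ and $1/\gamma$ is $2^{O(\lambda)}$. Since $K\le q/\varepsilon$, we also have $P\le2/(\gamma\theta\varepsilon K)$. Therefore
$$n\ge\frac{K\,2^{-O(s)}}{\theta\varepsilon},\tag{1}$$
and
$$\varepsilon\le\frac q{12},\quad\frac1{\gamma q\theta}\le P\le\frac1{4\theta\varepsilon},\quad q\theta n\ge1,\quad64PWD^2\le\gamma n,\quad W^h\le L-2.\tag{2}$$

If $Mb>\gamma n$, the theorem follows from (1). So assume
$$Mb\le\gamma n.\tag{3}$$
All streams below use only the pairs in $V=[P]\times\{0,\dots,L-1\}$.

#### Step 1: Local Linearization

Let $Y(f)$ be the memory after the warm-up on $[P]$ followed by a stream with count vector $f\in\mathbb N^V$. Put $\nu=PL$ and $H=10\nu^2$, and let $\xi$ be uniform on $[H,2H]^V$. Write $1_x$ for a unit vector and $1_S$ for the indicator of a set.

**Lemma 1.** *For every seed there is a subspace $\mathcal K\subseteq\mathbb R^V$ with the following properties, where $\bar x$ denotes the projection of $1_x$ onto $\mathcal K^\perp$.*

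*(a) For every set $Q$ of cells, the vectors $\{\bar x:A(x)\subseteq Q\}$ have rank at most $b|Q|$.*

*(b) If $g,g'$ are nonnegative real vectors with $g'-g\in\mathcal K$, then $Y(\lfloor g+\xi\rfloor)$ and $Y(\lfloor g'+\xi\rfloor)$ are within total variation distance $1/10$.*

*Proof.* Call $z=1_{S'}-1_S$ a *relation* if $Y(1_S)=Y(1_{S'})$. The negative of a relation is a relation. Appending $f-1_S$ to both streams shows that $Y(f+z)=Y(f)$ for every integer vector $f$ with all entries at least $1$. Let $\mathcal K$ be the span of the relations.

(a) Take $b|Q|+1$ pairs whose addresses lie in $Q$. Inserting a subset of them changes only cells in $Q$, so two different subsets give the same memory. The resulting relation is a linear dependence among their vectors $\bar x$.

(b) Choose a basis $z_1,\dots,z_k$ of $\mathcal K$ consisting of relations, where $k\le\nu$. Write $g'-g=\sum c_iz_i$ and $\rho=\sum(c_i-\lfloor c_i\rfloor)z_i$. Then $\|\rho\|_\infty\le\nu$. With $f=\lfloor g+\rho+\xi\rfloor$ we have
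$$\lfloor g'+\xi\rfloor=f+\sum\lfloor c_i\rfloor z_i.$$

As $t$ runs from $0$ to $1$, follow the points $f+\sum\lfloor tc_i\rfloor z_i$, changing one coefficient by one at a time. Each point visited is coordinatewise at least $(1-t)g+tg'+H-2\nu-1\ge1$. So $Y$ is constant along the path, and
$$Y(\lfloor g'+\xi\rfloor)=Y(\lfloor g+\rho+\xi\rfloor).$$
Finally, $\xi+\rho$ and $\xi$ are within total variation distance $\|\rho\|_1/H\le1/10$. □

#### Step 2: What Accuracy Implies

For a list $x_1,\dots,x_n\in V$, let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto
$$\mathcal N=\Big\{v:\sum_jv_j\bar x_j=0\Big\}.$$
Norms without a subscript are Euclidean.

For an item $e$ and $1\le T\le L-1$, consider the linear functional $u_{e,T}(f)=R(e,T)-qf_e$ of the count vector $f$. If $u_{e,T}(f)>\varepsilon f_e$, every correct answer is at least $T$. If $u_{e,T}(f)<-\varepsilon f_e$, every correct answer is below $T$. This *sign test* is our only use of queries.

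**Lemma 2.** *Fix a list in which item $e$ occurs at most $2q\theta n$ times, and fix $T$. Let $\mathbf u=(u_{e,T}(1_{x_j}))_{j\le n}$. Over the seed, $\mathbb P(\|\Pi\mathbf u\|>D)\le5\delta/2$.*

*Proof.* Put $F=(\mathcal T+2HL)/\varepsilon$ and $\sigma=F/(8\theta n)$. Draw independent weights $\omega_1,\dots,\omega_n$ with density $\varphi^2$, where $\varphi(t)=\sigma^{-1/2}\sin(\pi t/2\sigma)$ on $[0,2\sigma]$ and $\varphi=0$ elsewhere.

Since $\|\varphi'\|_{L^2}=\pi/(2\sigma)$, a shift by $v_j$ changes $\varphi$ by at most $\pi|v_j|/(2\sigma)$ in $L^2$. Squared Hellinger distance is subadditive over products. Total variation is at most the $L^2$ distance between square roots of densities. Hence, for every $v\in\mathbb R^n$,
$$\operatorname{TV}(\omega,\omega+v)\le2\|v\|/\sigma.\tag{4}$$

Define
$$g^\pm(\omega)=\sum_j\omega_j1_{x_j}+F\,1_{(e,0)}+z^\pm1_{(e,L-1)},\qquad z^\pm=\frac{qF-\langle\mathbf u,\omega\rangle\pm6\varepsilon F}{1-q}.$$
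The list gives item $e$ weight at most $qF/2$, so $|\langle\mathbf u,\omega\rangle|\le qF/2$ and $0\le z^\pm\le2F$. By construction, $u_{e,T}(g^\pm)=\pm6\varepsilon F$.

Consider the two random streams consisting of the warm-up followed by $\lfloor g^\pm(\omega)+\xi\rfloor$. Both are independent of the seed. The warm-up and the rounding with $\xi$ add a nonnegative vector, of total at most $\varepsilon F$ per item. Thus $F\le f_e\le4F$, and the other items total at most
$$\frac F{4\theta}+P\varepsilon F\le\frac F{2\theta}.$$
It follows that $f_e\ge\theta N$ and $N\le3F/\theta\le N_0$. Moreover, $\pm u_{e,T}(f)\ge5\varepsilon F>\varepsilon f_e$. The error probabilities of the sign test on the two streams therefore sum to at most $2\delta$.

Now fix a seed with $\|\Pi\mathbf u\|>D$ and put
$$v=12\varepsilon F\,\Pi\mathbf u/\|\Pi\mathbf u\|^2\in\mathcal N.$$
Then $\langle\mathbf u,v\rangle=12\varepsilon F$, so
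$$g^+(\omega+v)-g^-(\omega)=\sum_jv_j1_{x_j}\in\mathcal K.$$

The right side of (4) is $192\theta\varepsilon n/\|\Pi\mathbf u\|<1/10$. We can thus couple the weights of the two streams to differ by $v$ with probability at least $9/10$. By Lemma 1(b), the two memories are within total variation distance $1/5$. For this seed the two error probabilities sum to at least $4/5$. Such seeds have probability at most $2\delta/(4/5)=5\delta/2$. □

#### Step 3: Leave-One-Out Decoding

View the buckets $1,\dots,W^h$ as the leaves of a complete $W$-ary tree, and identify each node with its interval of leaves. Fix a depth $i<h$ and a node $I_e$ of that depth for each $e\in[P]$.

Let $\Omega=\bigcup_e\{e\}\times I_e$. It splits into $PW$ *groups* $\{e\}\times J$, where $J$ is a child of $I_e$. Write $G(y)$ for the group containing $y$. A linear map $\Phi:\mathcal K^\perp\to\mathbb R^{\text{groups}}$ *decodes* $y\in\Omega$ if
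$$\Phi(\bar y)_{G(y)}\ge\tfrac12\quad\text{and}\quad\|\Phi(\bar y)\|^2\le9/\gamma.$$

**Lemma 3.** *(a) Draw $x_1,\dots,x_{n-1},y$ independently and uniformly from $\Omega$. There is a map $\Phi$, determined by the seed, $\Omega$ and $x_1,\dots,x_{n-1}$, that decodes $y$ with probability at least $1-5\delta-5\gamma$ over the seed and the draws.*

*(b) If one map decodes $k$ pairs from distinct groups, their vectors have rank at least $\gamma k/36$.*

*Proof.* (a) For $z$ in the span of $\bar x_1,\dots,\bar x_{n-1}$, let $c(z)$ be the minimum-norm solution of $\sum_jc_j\bar x_j=z$. It is linear in $z$. Define
$$\Phi(z)_G=\sum_{j<n:\ x_j\in G}c_j(z),$$
and extend $\Phi$ by zero on the orthogonal complement of the span.

Put $x_n=y$ and form $\Pi$ for the whole list. Let $\chi_G\in\{0,1\}^n$ indicate the positions whose pair lies in $G$. If $\Pi_{nn}>0$, the shortest vector of $\mathcal N$ with last coordinate $1$ is $\Pi1_n/\Pi_{nn}$. By definition this vector is also $(-c(\bar y),1)$. Taking the inner product with $\chi_G$ gives
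$$\mathbf 1[y\in G]-\Phi(\bar y)_G=\frac{(\Pi\chi_G)_n}{\Pi_{nn}}.\tag{5}$$

We exclude five events, using (2), (3) and the exchangeability of the list.

1. *$\Pi_{nn}<1/2$.* The trace of $\mathrm{Id}-\Pi$ is the rank of the vectors $\bar x_j$, which is at most $Mb$. So $\mathbb E(1-\Pi_{nn})\le\gamma$, and the event has probability at most $2\gamma$.

2. *$\sum_G(\Pi\chi_G)_n^2>1/\gamma$.* The sum has mean $\frac1n\mathbb E\sum_G\|\Pi\chi_G\|^2\le1$. The probability is at most $\gamma$.

3. *The item of $y$ occurs more than $2q\theta n$ times.* It then occurs more than $q\theta n$ times in the first $n-1$ positions, where its mean count is at most $n/P$. The probability is at most $1/(q\theta P)\le\gamma$.

4. *Event 3 does not occur, but $\|\Pi\chi_{G(y)}\|>2D$.* For a fixed list, write $G(y)=\{e\}\times[T,T'-1]$. Then $\chi_{G(y)}$ is the difference of the vectors $\mathbf u$ for $T$ and $T'$. By Lemma 2, the probability is at most $5\delta$.

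5. *$\|\Pi\chi_{G(y)}\|\le2D$, but $|(\Pi\chi_{G(y)})_n|>1/4$.* A vector of norm at most $2D$ has at most $64D^2$ such coordinates. So at most $64PWD^2\le\gamma n$ positions have this property with respect to their own group. The probability is at most $\gamma$.

Outside these events, (5) gives $\Phi(\bar y)_{G(y)}\ge1/2$ and $\|\Phi(\bar y)\|\le1+2/\sqrt\gamma\le3/\sqrt\gamma$.

(b) The $k\times k$ matrix $(\Phi(\bar y)_{G(y')})_{y,y'}$ has trace at least $k/2$ and squared Frobenius norm at most $9k/\gamma$. By Cauchy–Schwarz on its singular values, its rank is at least $(k/2)^2/(9k/\gamma)=\gamma k/36$. Its rows are images of the vectors $\bar y$ under one linear map. □

#### Step 4: Planted Cell Sampling

Let $Z$ contain each cell independently with probability $p=\min\{1,P/M\}$. Independently, choose a uniform leaf $X_e$ for each $e\in[P]$ and one uniform depth $i\in\{0,\dots,h-1\}$. Put
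$$Q_e=Z\cup A(e,X_e),\qquad C_e=\{\text{leaves }T:A(e,T)\subseteq Q_e\}.$$

Call a step from a node $I$ to its child $J$ *light* for $e$ if $|C_e\cap J|\le|C_e\cap I|/r$. Let $I_e$ and $J_e$ be the ancestors of $X_e$ at depths $i$ and $i+1$. Put $\ell=\lceil5\delta h\rceil$.

**Lemma 4.** *Fix the seed. Given $Q_e$, the leaf $X_e$ is uniform on $C_e$. If*
$$(2r)^hW^{\ell-h}p^{-d}\le\gamma,\tag{6}$$
*then the step from $I_e$ to $J_e$ is light with probability at least $5\delta+11\gamma$.*

*Proof.* For every leaf $T$ and set $Q$ of cells,
$$\mathbb P(X_e=T,\ Q_e=Q)=W^{-h}p^{-d}\,\mathbb P(Z=Q)\,\mathbf 1[A(e,T)\subseteq Q].\tag{7}$$
This proves uniformity.

For a fixed $Q_e$, each node has at most $r$ steps that are not light. To specify a leaf whose path has at most $\ell$ light steps, first choose the depths of those steps and then choose the children. There are at most $2^hW^\ell r^h$ such leaves.

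By (6) and (7), $X_e$ is one of them with probability at most $\gamma$. Since $i$ is independent, the step at depth $i$ is light with probability at least
$$\frac{\ell+1}h-\gamma\ge5\delta+11\gamma.$$
Here we used $\ell+1\le h$, which follows from (6). □

#### Step 5: The Contradiction

Suppose (6) holds. Form $\Omega$ from the random nodes $I_e$ of Step 4. Draw $x_1,\dots,x_{n-1}$ from $\Omega$ with fresh randomness, and let $\Phi$ be the map of Lemma 3.

Given the seed, the nodes and this sample, the pair $(e,X_e)$ for a uniform $e$ is uniform on $\Omega$. Call $e$ *good* if $\Phi$ decodes $(e,X_e)$ and the step from $I_e$ to $J_e$ is light. Lemmas 3(a) and 4 give
$$\sum_e\mathbb P(e\text{ is good})\ge6\gamma P.$$

Let $k_e$ be the number of groups of item $e$ that contain a decoded pair $(e,T)$ with $T\in C_e$. Condition on the seed, the nodes $I_1,\dots,I_P$, the sample and $Q_e$. This determines $k_e$.

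Under this conditioning, $X_e$ is uniform on $C_e\cap I_e$. Indeed, given $i$, the other nodes are independent of $(Z,X_e)$, and the sample depends only on the nodes. Each light child thus has conditional probability at most $1/r$. So $e$ is good with conditional probability at most $k_e/r$, and
$$\mathbb E\sum_ek_e\ge6\gamma rP.$$

Pick one such decoded pair from each counted group. All their addresses lie in $Q=\bigcup_eQ_e$, and $\mathbb E|Q|\le pM+dP\le2dP$. By Lemmas 3(b) and 1(a), the rank of their vectors satisfies
$$\frac{\gamma^2rP}6\le\mathbb E[\text{rank}]\le2bdP.$$
This says $r\le1728\,bdh^2$, contrary to the choice of $r$.

Therefore (6) fails. We have $h-\ell\ge2d\kappa/s-3$ and $h\log(2r)=O(d\kappa\lambda/s)=O(ds)$. Hence
$$p^{-d}>\gamma W^{h-\ell}(2r)^{-h}\ge2^{2d\kappa-O(ds)}.$$
So $1/p\ge K^22^{-O(s)}>1$, which means $p=P/M$. We conclude that
$$M\ge PK^22^{-O(s)}\ge\frac K{\theta\varepsilon}\,2^{-O(s)}.\qquad\square$$

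### A.3 Proof of Theorem 4

We follow the recurrent-state reduction of [11, 12] and check that it preserves locality. Call a stream on $V$ *null* if its net count vector is zero. Fix a distribution that gives positive probability to every null stream, including the empty one. For each seed, appending a random null stream defines a finite aperiodic Markov chain on memory states.

Let $S$ be a recurrent state. If a stream with net vector $f$ leads from $S$ to $S'$, then some stream with net vector $-f$ leads back. To find it, first undo the updates, which completes a null stream from $S$. Recurrence then supplies a null stream returning to $S$. Consequently, the net vectors of streams leading from $S$ to itself form a group $\Gamma_S$.

Suppose streams with net vectors $f_1,f_2$ lead from $S$ to recurrent states $S_1,S_2$, and $f_1-f_2\in\Gamma_S$. Go from $S_1$ to $S$ with net vector $-f_1$, loop with net vector $f_1-f_2$, and go to $S_2$ with net vector $f_2$. This stream is null, so $S_1$ and $S_2$ lie in the same recurrent class.

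Now feed the sketch $k$ independent null streams, then $f$, then $k$ more, and let $k\to\infty$. In the limit, the state $S$ before $f$ is recurrent and its law does not depend on $f$. Given $S$, the final state has the stationary law of a class determined by the coset $f+\Gamma_S$. By bounded convergence, the failure probability is still at most $\delta$.

Add $S$ to the seed and redefine $Y(f)=f+\Gamma_S$. Queries sample a state from the corresponding stationary law. Lemma 1 used only two properties of $Y$, and both remain true:

- Equality of $Y$ is preserved by adding a common vector.
- Among $b|Q|+1$ pairs with addresses in $Q$, two different subsets have the same $Y$. Indeed, two of them lead from $S$ to the same state, so their difference lies in $\Gamma_S$.

The rest of Appendix A.2 is unchanged. □

### A.4 Proof of Theorem 5

Taking the median of a constant number of copies lowers the failure probability to $1/30$ and multiplies $M$ and $d$ by a constant. We may assume $d\le\log U$.

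Set $\theta=q=1/2$, $\varepsilon=4\alpha$, $\delta=1/10$ and $L=\lfloor\alpha U\rfloor\ge\lfloor\sqrt U\rfloor$. Appendix A.2 uses $P\le1/(8\alpha)$ items, so its pairs embed lexicographically in $[U]$. Also $N_0=O(U^3)$.

The functional $u_{e,T}$ is a combination of three ranks with coefficients $1/2$, $1/2$ and $-1$. With probability at least $9/10$, three rank queries estimate it within $2\alpha N$, which is at most $\varepsilon f_e$ when $f_e\ge N/2$. This implements the sign test, so the conclusions of Theorems 2 and 4 apply.

Let
$$K=\max\{(\alpha M)^{3/2},\ (b\log U)^{C'}\}.$$
For a large constant $C'$, we have $K\ge(2bd)^{C_0}$ and $K>2^{12}$, and the loss factor in Theorem 2 is at most $K^{1/4}$. Since $M=O(\alpha^{-3/2})$, we also have $K\le q/\varepsilon$ once $C_1$ is sufficiently larger than $C'$.

If $K\le L^{1/(4d)}$, the lower bound gives $\alpha M\ge K^{3/4}/2>K^{2/3}\ge\alpha M$, a contradiction. Hence $d>\log L/(4\log K)$, which is the claimed bound. □
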